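# Superalgebraic convergence of certified neural approximations through free-boundary singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed error bounds for parabolic obstacle problems are known to tend to zero along suitable neural networks. A rate has been missing, because the multiplier jumps across a free boundary that may be singular. We show that in one space dimension the rate is faster than every power. For the heat operator and smooth nondegenerate data, tanh networks of depth and width $n$ attain a state–flux–multiplier certificate, and an $L^2$ multiplier error, of order $n^{-s}$ for every $s$. Neither regularity of the free boundary nor monotonicity in time is assumed. The contact set may change topology infinitely often, fronts may have unbounded speed, and the constants depend only on bounds for the data. The result rests on a new regularity theorem: for every $p>0$, the entire free boundary lies within distance $\varepsilon$ of $O(\varepsilon^{-p})$ polynomial graphs of bounded degree. The theorems concern approximation, not training.

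## 1. Introduction

The solution of a parabolic obstacle problem has limited smoothness even when its data are smooth. Its second derivatives jump across an unknown interface, and that interface becomes singular when parts of the contact set appear, merge or vanish.

Damircheli [1] derived a computable error bound $\eta$ for neural state–flux–multiplier triples, and proved that its infimum over growing networks tends to zero. He left the rate open and named the discontinuous multiplier as an obstruction [1, Thm. 4.8, Rem. 4.9].

We show that in one space dimension the free boundary imposes no limit on the order of convergence. The argument follows the chain

$$
\begin{gathered}
\text{smooth data}\Longrightarrow\text{few polynomial strips cover the free boundary}\\
\Longrightarrow\text{small networks}\Longrightarrow\text{small certificate}.
\end{gathered}
$$

**Main result.** Let $\mathcal N_n$ be the class of tanh triples of [1] with depth and width at most $n$. Theorem 2.3 gives

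$$
\inf_{\mathbf v\in\mathcal N_n}\eta(\mathbf v)\le C_s\,n^{-s}\qquad\text{for every }s>0 .
$$

The same triples approximate the multiplier in $L^2$ at this rate.

No argument based on a finite order of smoothness can give this. Even with unrestricted weights, tanh networks have polynomial VC dimension [2], so their worst-case rate on a ball of $C^j$ is at best algebraic.

**Free-boundary geometry.** Theorem 2.5 covers the free boundary by $O(\varepsilon^{-p})$ polynomial strips of half-width $\varepsilon$, for every $p>0$. Two configurations prevent this from following by refinement towards isolated singular points.

In the first, a thin contact set opens and closes many times. We show that frequent switching forces a small amplitude. In the second, contact forms almost simultaneously along an interval, and the front crosses arbitrarily many parabolic cubes. We expand such a front to every order, uniformly across its turning points. A compactness argument reduces the general case to these two.

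**Relation to prior work.** The closest result in spirit is the theorem of DeVore and Lucier [3]: one-dimensional convex conservation laws preserve high rates of nonlinear approximation despite shocks. High-order neural rates for functions with jumps [4], or with point and edge singularities [5], take the geometry of the singular set as given. Rates for solution operators of variational inequalities are studied in [6]. The certificate of [1] extends the majorant of [7].

Smoothness near regular free-boundary points and the classification of blow-ups are known [8, 9]. The works [10, 11, 12] bound the dimension of the singular set or of the singular times, and [10] gives expansions of every order at most singular points of the melting Stefan problem. They do not bound the cost of approximating the whole interface. To our knowledge no such bound of arbitrary order was available.

Several tools are borrowed:

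- the Legendre transform at regular fronts [13];
- linearization to a thin obstacle problem [14, 10];
- Sturm's method of following sign changes to the parabolic boundary [15];
- the early-exercise integral equation [16];
- adaptive counting by a subadditive quantity [17];
- shifted grids in deep networks [18].

**Outline.** Section 2 states the problem and the results. Sections 3 and 4 treat the two configurations, and Section 5 proves the covering theorem. Section 6 constructs the networks and Section 7 concludes.

## 2. The parabolic obstacle problem and neural triples

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$ and $H=\partial_t-\partial_x^2$. We consider

$$
Hu\ge f,\qquad u\ge g,\qquad (Hu-f)(u-g)=0\quad\text{in }Q, \tag{2.1}
$$

with $u=0$ on the lateral boundary and $u(0)=u_0$.

**Assumption 2.1 (data).** The functions $f,g$ belong to $C^\infty(\overline Q)$. The function $u_0\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ is $C^\infty$ on each closed interval of a finite partition. Moreover

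$$
u_0\ge g(0,\cdot),\qquad g<0\ \text{ on }[0,T]\times\partial\Omega,\qquad \psi:=Hg-f>0\ \text{ on }\overline Q .
$$

The rising obstacle of [1], which has no closed-form solution, satisfies this assumption. So does $f=u_0=0$, $g=-\frac12(x-\frac12)^2-a(t)$, for any smooth $a\ge0$ with $|a'|<1$. In this second example the singular times form the arbitrary closed set $\{a=0\}$.

Problem (2.1) has a unique solution, with $u_t,u_{xx}\in L^q(Q)$ for all $q<\infty$ [19]. Put $w=u-g$ and $\Lambda=\{w=0\}$. The flux is $\sigma=-u_x$, the multiplier is $\lambda=Hu-f=\psi\mathbf 1_\Lambda$, and

$$
w\ge0,\qquad Hw=-\psi\,\mathbf 1_{\{w>0\}} . \tag{2.2}
$$

The free boundary $\partial\Lambda$ is the boundary of $\Lambda$ relative to $Q$.

**Definition 2.2 (neural triples and certificate [1]).** Let $B(x)=4x(1-x)$. The class $\mathcal N_n$ consists of the triples $\mathbf v=(v,\tau,\mu)=(BN_1,N_2,N_3^2)$, where the $N_i$ are tanh networks of depth and width at most $n$. With $\widehat v=\max\{v,g\}$ and $\|\cdot\|=\|\cdot\|_{L^2(Q)}$, set

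$$
\begin{aligned}
\eta(\mathbf v)^2={}&\|\tau+\widehat v_x\|^2+\|u_0-\widehat v(0)\|_{L^2(\Omega)}^2+2\int_Q\mu\,(v-g)^+\\
&+\pi^{-2}\|f-\widehat v_t-\tau_x+\mu\|^2 .
\end{aligned}
$$

By [1, Thm. 3.2, Cor. 3.3], $\|\sigma-\tau\|\le\eta$ and $\|(u-\widehat v)_x\|\le2\eta$.

**Theorem 2.3 (certificates of arbitrary order).** *Let Assumption 2.1 hold and let $s>0$. For every $n\ge2$ there is $\mathbf v\in\mathcal N_n$ with*

$$
\eta(\mathbf v)+\|u-v\|_{H^1(Q)}+\|\sigma-\tau\|+\|\lambda-\mu\|\le Cn^{-s}.
$$

**Definition 2.4 (strips).** An *$\varepsilon$-strip of order $k$* is a set $\{|x-q(t)|\le\varepsilon\}$ or $\{|t-q(x)|\le\varepsilon\}$, where $q$ is a polynomial of degree less than $k$.

**Theorem 2.5 (covering of the free boundary).** *Let Assumption 2.1 hold and let $p>0$. There is $k=k(p)$ such that, for every $\varepsilon\in(0,\frac12)$, the free boundary is covered by $C\varepsilon^{-p}$ $\varepsilon$-strips of order $k$.*

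In both theorems $C$ depends only on the exponent, on $T$, on the number of breakpoints of $u_0$, on lower bounds in the two strict inequalities of Assumption 2.1, and on bounds for finitely many derivatives of the data.

For $X=(t_0,x_0)$ write $Q_r(X)=\{|t-t_0|<r^2,\ |x-x_0|<r\}$, and $Q_r=Q_r(0)$. The *double* of $Q_r(X)$ is $Q_{2r}(X)$.

**Lemma 2.6 (comparison).** *Let $w$ solve (2.2) in an open set, and let $V$ have the same Sobolev regularity.*

(a) *If $V\ge0$ and $HV\ge-\psi$, then $(w-V)^+$ is subcaloric. If $HV\le-\psi$ on $\{V>0\}$, then $(V-w)^+$ is subcaloric.*

(b) *If $\psi\ge\frac12$ and $w\le r^2/6$ on $Q_r(X)\cap\{t\le t_0\}$, then $w(X)=0$.*

(c) *$H|w_t|\le\|\psi_t\|_\infty$ in distributions.*

(d) *Under Assumption 2.1, $u_t$ and $u_{xx}$ are bounded in $Q$.*

*Proof.* Part (a) is Kato's inequality. For (b), apply (a) with $V=\frac16((x-x_0)^2+t_0-t)$.

Kato's inequality also gives $H|w(t+a,x)-w(t,x)|\le a\|\psi_t\|_\infty$, which proves (c). Under Assumption 2.1 this difference is $O(a)$ on the parabolic boundary, because $Hw$ and $w_{xx}(0,\cdot)$ are bounded. The maximum principle and (2.2) give (d). ∎

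**Lemma 2.7 (Taylor approximation).** *Let $|J|^k|F^{(k)}|\le C$ on an interval $J$, and let $0<\beta<1$. Each of the following is $O(\beta^{-1/k})$:*

(a) *the number of $\beta$-strips of order $k$ needed to cover the graph of $F$;*

(b) *the number of times $F$ crosses a given range of height $\beta$;*

(c) *the number of intervals in $\{F\le3\beta\}$ needed to cover $\{F<\beta\}$, and likewise for $|F|$.*

*Proof.* Approximate $F$ within $\beta/4$ by $O(\beta^{-1/k})$ Taylor polynomials. Each has at most $k$ monotone pieces. ∎

**Conventions for Sections 3–5.** Fix $p\in(0,1)$, $k=\lceil104/p\rceil$ and $M\ge1$. All strips have order $k$. Each argument uses a number of derivatives of $\psi$ that depends only on $p$, and $K$ denotes an integer large enough for all of them.

For $\delta\le\frac14$, let $\mathcal S(\delta)$ be the class of solutions of (2.2) in $Q_2$ with

$$
|w_t|\le M,\qquad \|\psi-1\|_{C^K(Q_2)}\le\delta .
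$$

If $Q_{2r}(X)\subset Q_2$, the rescaling $w_{X,r}=r^{-2}w(t_0+r^2t,x_0+rx)$ is again in $\mathcal S(\delta)$. An $\varepsilon$-strip for $w_{X,r}$ is contained in an $\varepsilon$-strip for $w$.

## 3. Slow fronts and thin contact sets

**Proposition 3.1 (slow solutions).** *There is $\delta_0>0$ such that, if $w\in\mathcal S(\delta_0)$ and $|w_t|\le\delta_0$, then $\partial\Lambda\cap Q_1$ is covered by $C\varepsilon^{-3p}$ $\varepsilon$-strips.*

In this section $w\in\mathcal S(\delta)$ satisfies $|w_t|\le\delta$ and has a zero in $Q_1$. The symbol $o(1)$ refers to $\delta\to0$, uniformly in $w$.

### 3.1. Pure and mixed windows

Each $w(t,\cdot)$ is $C^1$ and satisfies $|w_{xx}-1|\le2\delta$ where it is positive. It is therefore convex. Let $m(t)=\min_xw(t,x)$. If $m(t)=0$, the contact set at time $t$ is an interval $[s_-(t),s_+(t)]$, whose length we call $\varrho(t)$. Otherwise put $\varrho(t)=0$.

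Since $w(t',\cdot)\le\delta|t-t'|$ on this interval,

$$
\begin{aligned}
|s_\pm(t)-s_\pm(t')|&\le C\sqrt{\delta|t-t'|}&&\text{if }m(t)=m(t')=0,\\
\varrho(t)&\le C\sqrt{\delta|t-t'|}&&\text{if }m(t')>0 .
\end{aligned}\tag{3.1}
$$

In particular $\partial\Lambda$ lies on the graphs of $s_\pm$.

A *window* is an interval $I=[a,a+4r^2]$ with $r\le\frac14$ whose *core* $[a+3r^2,a+4r^2]$ lies in $[-1,1]$. It is *pure* if $m>0$ on the core or $m=0$ on all of $I$. Otherwise it is *mixed*.

**Lemma 3.2 (pure windows).** *Over the core of a pure window, $\partial\Lambda\cap Q_1$ is covered by $C\varepsilon^{-1/k}$ $\varepsilon$-strips.*

*Proof.* We may assume that $m=0$ on $I$ and, by symmetry, consider a graph $s_+$ that meets $Q_1$. Rescale so that $I=[0,4]$ and $s_+=o(1)$. For $0\le y\le1$ put $W(t,y)=\sup_x(xy-w(t,x))$. Then

$$
W_t=\psi(t,W_y)-1/W_{yy}\quad(y>0),\qquad W(t,0)=0,
$$

with $\frac12\le W_{yy}\le2$ and $|W_t|\le\delta$. These bounds make $\psi(t,W_y)$ Hölder continuous.

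For a concave uniformly parabolic equation with Hölder right-hand side and zero data on a flat lateral boundary, bounded solutions satisfy $C^{2+\alpha}$ estimates up to that boundary [20]. Schauder estimates then bound $W$ in $C^{k+1}([3,4]\times[0,\frac12])$. Since $s_+=W_y(\cdot,0)$, Lemma 2.7 applies. ∎

Now let $I$ be mixed. Rescale so that $I=[0,4]$ and $w(t_*,0)=0$ for some $t_*\in[3,4]$. By (3.1), $\varrho=o(1)$ on $I$. The rescaled domain contains $I\times[-3,3]$, and $w=x^2/2+o(1)$ there. All minimizers of $w(t,\cdot)$ are $o(1)$.

Let $\Phi$ be the heat kernel, and put

$$
Z_b(t,x)=\int_b^t\!\!\int\Phi(t-s,x-x')\,(\psi\mathbf 1_\Lambda)(s,x')\,dx'\,ds,\qquad U=w-Z_0 .
$$

Then $0\le Z_0=o(1)$ and $HU=-\psi$. Interior estimates give $U=x^2/2+o(1)$ in $C^{k+3}([1,4]\times[-2,2])$. Thus $U(t,\cdot)$ has a unique critical point $\gamma(t)$ there, and $\gamma=o(1)$ in $C^k$. Write

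$$
h(t)=U(t,\gamma(t)),\qquad y=x-\gamma(t),\qquad P=U-h\ge y^2/4 .
$$

The *excess* of the original window is $E(I)=r^2\max_{j\le k}\sup_{[1,4]}|h^{(j)}|$. Since $w\ge U$, the contact set over the core satisfies, in the original variables,

$$
|x-\gamma(t)|\le2\sqrt{E(I)}. \tag{3.2}
$$

### 3.2. Decay of the excess

**Lemma 3.3 (subdivision).** *There are $L$ and $\delta_0$ with the following property. If $\delta\le\delta_0$ and $I$ is mixed with $E(I)>0$, then the core of $I$ is the union of the cores of at most $L$ windows $I'$, and*

$$
\sum_{I'\text{ mixed}}E(I')^p\le\tfrac12E(I)^p .
$$

*Proof.* Work in the rescaled variables, so that $E=E(I)=o(1)$. Let $\ell$ be a small power of two and put $\beta=\ell^4$. Constants $C$ do not depend on $\ell$. We choose $\ell$ first and $\delta$ afterwards.

*Step 1 (width of the contact set).* The function $Y=w-P=Z_0+h$ satisfies $Y\ge-E$ and $HY\ge-E$ for $t\ge1$, and $Y\ge0$ on $y=0$. For $t_0\in[2,4]$ compare it with

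$$
-E\,(6|y|-3y^2+t_0-t)
$$

on each half of $\{t_0-1<t<t_0,\ 0<|y|<1\}$. This gives $w\ge y^2/4-6E|y|$ at time $t_0$. Also $c\int_0^2\varrho\le Z_0(t_*,0)=-U(t_*,0)\le E$. Hence

$$
\varrho\le48E\ \text{ on }[2,4],\qquad \int_0^2\varrho\le CE. \tag{3.3}
$$

*Step 2 (linearization).* Define

$$
\zeta_b(t,y)=\frac1E\int_0^{\min\{b,t\}}\Phi(t-s,y)\varrho(s)\,ds,\qquad \zeta=\zeta_4 .
$$

For $t\ge\frac52$, (3.3) shows that $\zeta$ is bounded and $\frac12$-Hölder in $t$, and that $|\partial_y^j\zeta|\le C_j|y|^{1-j}$ for $j\ge1$ and $0<|y|\le1$.

At time $s$ the source $\psi\mathbf 1_\Lambda$ has mass $(1+o(1))\varrho(s)$ and lies within $o(1)$ of the origin. Times $s>t-\kappa$ contribute at most $CE\sqrt\kappa$ to either potential. Therefore $Z_0=E\zeta+o(E)$. For $t\in[\frac52,4]$ and $|y|\le1$ we obtain

$$
w=P+h+E\zeta(t,y)+o(E),\qquad m=h+E\zeta(t,0)+o(E). \tag{3.4}
$$

The second identity follows by evaluating the first at $y=0$ and at a minimizer of $w$.

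Let $I'=[b,b+4r'^2]\subset[\frac52,4]$ be a mixed window with $r'^2\ge\ell$. Its function $U$ is $U+D$, where $D=Z_0-Z_b$. For $t\ge b+\ell$ we have $D=E\zeta_b(t,x)+o(E)$ in $C^{k+3}$. If $\gamma_\vartheta$ is the critical point of $U+\vartheta D$, the minimum of $U+D$ equals

$$
h(t)+\int_0^1D(t,\gamma_\vartheta(t))\,d\vartheta=E\,G_b(t)+o(E)\quad\text{in }C^k,\qquad G_b:=\frac hE+\zeta_b(\cdot,0).
$$

We claim that

$$
|I'|\le\beta^{1/k}\ \text{ and }\ |G_b|\le C\sqrt\ell\ \text{ on }I'\quad\Longrightarrow\quad E(I')\le C\ell^{1/4}E. \tag{3.5}
$$

Scale $[b+r'^2,b+4r'^2]$ to unit length. Then $h/E$ differs from its Taylor polynomial of degree $k-1$ by $O(\beta)$ in $C^k$. That polynomial plus $\zeta_b(\cdot,0)$ is bounded in $C^{2k}$ by (3.3), and its supremum is $O(\sqrt\ell)$. Interpolation proves (3.5).

Every mixed window of length $4\ell$ satisfies the hypothesis of (3.5). Indeed it contains a zero of $m$, the function $h/E+\zeta(\cdot,0)$ is $\frac12$-Hölder, and $0\le\zeta-\zeta_b\le C\sqrt\ell$ on it.

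*Step 3 (counting large excursions).* Split $[\frac52,4]$ into $C\beta^{-1/k}$ intervals $J_0$ of length at most $\beta^{1/k}$. On each, approximate $h/E$ within $\beta$ by its Taylor polynomial. Let $q(t,y)$ be the caloric polynomial, even in $y$, with this trace on $y=0$. Its coefficients are bounded. The function $z=q+\zeta$ is continuous and even in $y$, and

$$
Hz=E^{-1}\varrho(t)\,\delta_{\{y=0\}}\ge0,\qquad |z(t,0)-m(t)/E|\le2\beta .
$$

In particular $z$ is caloric on $\{z>2\beta\}$.

Take increasing times $t_1,\dots,t_j\in J_0$, later than its left endpoint, at which $m=0$ and $m>6\beta E$ alternately. By the minimum and maximum principles, $(t_i,0)$ is joined to the parabolic boundary of $J_0\times[-1,1]$ by a path in $\{z<3\beta\}$ or in $\{z>4\beta\}$, respectively. By evenness the paths can be taken in $y\ge0$.

Consecutive paths are disjoint, and disjoint paths in a rectangle cannot join interlaced pairs of boundary points. The endpoints therefore occur in order along the initial side and the side $y=1$. So $z$ crosses $[3\beta,4\beta]$ at least $j-1$ times along these two sides. The derivative bounds of Step 2 and Lemma 2.7, applied on dyadic intervals in $y$, give $j\le C\beta^{-1/k}\log(1/\beta)$.

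Consequently the zeros of $m$ in $J_0$ lie in $C\beta^{-1/k}\log(1/\beta)$ closed intervals $J$ on which $m\le6\beta E$ and $|z(\cdot,0)|\le8\beta$.

*Step 4 (intervals with small excursions).* Fix such an interval $J=[c,c']$. Let $e$ be the bounded caloric function on $J\times(0,\infty)$ with $e(t,0)=z(t,0)$ and $e(c,y)=z(c,0)$. Then $|e|\le8\beta$, and the odd extension of $\bar z=z-e$ is caloric. With $\nu(t)=-2\bar z_y(t,0)$, interior estimates give

$$
|\nu^{(j)}(t)|\le C_j(t-c)^{-j-1/2},\qquad |\bar z+\tfrac12\nu y|\le C(t-c)^{-3/2}y^3\quad(0\le y\le1). \tag{3.6}
$$

We prove two statements.

(i) *If $t_0\in[c+\ell,c']$ and $\nu(t_0)\ge\ell$, then $m(t_0)=0$.*

On $R=\{t_0-\ell^3\le t\le t_0,\ |y|\le\ell^2\}$ we have $\nu\ge\ell/2$. By (3.4) and (3.6),

$$
(w-P)/E\le z+Cy^2+2\beta\le-\ell|y|/8+10\beta\quad\text{on }R.
$$

The function $V=P+E(t_0-t-2y^2)$ is nonnegative, and $HV=-\psi-h'+E(3+o(1))\ge-\psi$. For small $\ell$ it dominates $w$ on the parabolic boundary of $R$. Lemma 2.6(a) gives $w(t_0,\gamma(t_0))=0$.

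(ii) *If a window $I'\subset(c,c']$ starts at $b$ and $\nu\le3\ell$ on $I'$, then $|G_b|\le C\ell$ on $I'$.*

The even extension of $e$ satisfies $He=(\varrho/E-\nu)\delta_{\{y=0\}}$. Duhamel's formula from time $b$ gives

$$
0\le(\zeta-\zeta_b)(t,0)\le\int_b^t\Phi(t-s,0)\nu(s)\,ds+16\beta\le C\ell .
$$

Now use (3.4) and $m\le6\beta E$.

By (3.6) and Lemma 2.7 on dyadic intervals, the set $\{\nu<\ell\}\cap[c+\ell,c']$ is covered by $C\beta^{-1/k}\log(1/\beta)$ intervals on which $\nu\le3\ell$.

*Step 5 (assembly).* Let $\mathcal T$ consist of the endpoints of all intervals from Steps 3 and 4, together with the points $c+\ell$. Bisect $[3,4]$ repeatedly. Stop when an interval has length $\ell$, or when the window with that core avoids $\mathcal T$. This produces at most $C\,\#\mathcal T\log(1/\ell)\le C\ell^{-13/k}$ windows.

A window avoiding $\mathcal T$ either misses every $J$, or has $m=0$ throughout by (i), or satisfies (ii). Hence (3.5) applies to every mixed window produced, and

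$$
\sum_{I'\text{ mixed}}E(I')^p\le C\ell^{p/4-13/k}E^p\le C\ell^{p/8}E^p .
$$

Choose $\ell$ with $C\ell^{p/8}\le\frac12$. ∎

*Proof of Proposition 3.1.* Tile $[-1,1]$ by the cores of windows with $r=\frac14$. Subdivide every mixed window of excess greater than $\varepsilon^2/16$ by Lemma 3.3, and repeat. The sum of $E^p$ over all generations is bounded, so at most $C\varepsilon^{-2p}$ windows are subdivided. Each terminal window needs $C\varepsilon^{-1/k}$ strips, by Lemma 3.2 or by (3.2) and Lemma 2.7. ∎

From now on a cube is called *slow* if $|w_t|\le\delta_0$ on its double.

## 4. Fast fronts

A cube $Q_r(X)$ is *$\theta$-flat* if there is $t_*$ with $|t_*-t_0|\le r^2$ such that

- $w>0$ on $\overline{Q_{2r}(X)}\cap\{t\le t_*-\theta r^2\}$, and
- $w=0$ near $\overline{Q_{2r}(X)}\cap\{t\ge t_*+\theta r^2\}$.

We regard $\theta$ as a label of the cube. Its *thickness* is $\theta r^2$ and its *weight* is $(\theta r^2)^p$. Every cube is $5$-flat. By Lemma 2.6(b), flatness of a given cube persists for solutions that are uniformly close to $w$ near its closed double.

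### 4.1. Expansion of the front

**Lemma 4.1 (expansion to every order).** *Let $N\ge2$ be fixed and $w\in\mathcal S(\delta_0)$. If $Q_1$ is $\theta$-flat and $\theta$ is small enough, there is a function $\varphi$ with $|\varphi-t_*|\le C\sqrt\theta$ and $|\varphi^{(j)}|\le1$ for $1\le j\le N$ such that, for $|x|\le\frac98$,*

$$
w>0\ \text{ if }t\le\varphi(x)-\theta^N,\qquad w=0\ \text{ if }t\ge\varphi(x)+\theta^N .
$$

Here $K$ is taken large in terms of $N$. Only $N=k+1$ is used later.

*Proof.* Put $\omega=\sqrt\theta$. Translate time so that $w>0$ for $t\le0$ and $w=0$ for $t\ge2\theta$.

*Step 1 (the unconstrained solution).* We have $w(0,\cdot)\le2M\theta$. Interior estimates in $t\le0$ and interpolation give $\|w(0,\cdot)\|_{C^j[-7/4,7/4]}\le C\omega$ for any prescribed $j$.

Multiply $w(0,\cdot)$ and $\psi-1$ by a spatial cutoff supported in $|x|<\frac74$ and equal to one on $|x|\le\frac32$. Let $U$ solve $HU=-\psi$ on the whole line with these modified data. Its derivatives up to any prescribed order are bounded. Moreover $U_{xx}=O(\omega+t)$, and $U_t\le-\frac14$ for $0\le t\le\sqrt\omega$.

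*Step 2 (the potential on a graph).* For $\varphi\ge0$ with $\|\varphi\|_{C^2}\le C\omega$, let $Z_\varphi$ be the heat potential of $\psi\mathbf 1_{\{t>\varphi(x)\}}$. To compute $Z_\varphi(\varphi(x),x)$, write the source point as $(\varphi(x)-y^2/\xi,\ x+y)$ with $\xi>0$. The range $\xi>\omega^{-1/2}$ contributes $O(e^{-c/\sqrt\omega})$.

The source point lies above the graph exactly when

$$
y\Bigl(y+\xi\int_0^1\varphi'(x+\vartheta y)\,d\vartheta\Bigr)<0 .
$$

For $\xi\le\omega^{-1/2}$ the bracket increases in $y$. The condition thus says that $y$ lies between $0$ and $\xi a$, where $a=a(\xi,x)$ is the unique solution of

$$
a+\int_0^1\varphi'(x+\vartheta\xi a)\,d\vartheta=0 .
$$

Up to the exponentially small term, $Z_\varphi(\varphi(x),x)$ therefore equals

$$
\Pi[\varphi](x)=\frac1{\sqrt{4\pi}}\int_0^{\omega^{-1/2}}\!\!\int_0^1\sqrt\xi\,e^{-\xi/4}\,a^2\vartheta\;\psi\bigl(\varphi(x)-\vartheta^2\xi a^2,\ x+\vartheta\xi a\bigr)\,d\vartheta\,d\xi .
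$$

This expression is smooth also at the zeros of $\varphi'$. We have $|a|\le2|\varphi'(x)|$, so $0\le\Pi[\varphi]\le C\varphi'^2$. If $\varphi$ and $\tilde\varphi$ are $O(\omega)$ in $C^{j+2}$, implicit differentiation gives

$$
\|\Pi[\varphi]\|_{C^j}\le C\omega^2,\qquad \|\Pi[\varphi]-\Pi[\tilde\varphi]\|_{C^j}\le C\omega\|\varphi-\tilde\varphi\|_{C^{j+1}} .
$$

*Step 3 (iteration).* Start from $\varphi_0=0$ and define $\varphi_{i+1}\ge0$ by $U(\varphi_{i+1}(x),x)=-\Pi[\varphi_i](x)$. Each step gains a factor $C\omega$ in the difference of successive iterates and uses two derivatives.

Put $\beta=\theta^{20N}$. After a number of steps depending only on $N$, we obtain $\varphi$ with $\|\varphi\|_{C^N}\le C\omega$ such that $V=U+Z_\varphi$ satisfies $|V|\le\beta$ on the graph. Since $HV=-\psi\mathbf 1_{\{t<\varphi\}}$, also $|V|\le\beta$ above the graph.

*Step 4 (positivity below the graph).* Let $t\ge0$, $d=\varphi(x)-t\ge\beta^{1/4}$ and $r=|\varphi'(x)|$. We claim that $V(t,x)\ge cd^2$. Since $V\ge U\ge d/4-Cr^2-\beta$, this holds if $d\ge C_1r^2$ with $C_1$ large.

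Otherwise $r\ge c\beta^{1/8}$, and by symmetry we may assume $\varphi'(x)>0$. Because $|\varphi''|\le C\omega$, we have $r/2\le\varphi'\le2r$ on $[x-(2C_1+2)r,x]$. So there is $x_1$ with $\varphi(x_1)=t$ and $d\le x-x_1\le2C_1r$.

On $[x_1-2r,x_1]$ we have $|V(t,\cdot)|\le\beta$. The derivative $V_x$ is $\frac12$-Hölder in $x$, because $Z_\varphi$ has a bounded source. A difference quotient of step $\beta^{2/3}$ therefore gives $|V_x(t,x_1)|\le C\beta^{1/3}$. For $x'\in(x_1,x]$,

$$
V_{xx}(t,x')=U_{xx}+\partial_tZ_\varphi=\int_{\{\varphi(y)<t\}}\Phi(t-\varphi(y),x'-y)\,\psi(\varphi(y),y)\,dy+O(\omega).
$$

The interval $[x_1-2r,x_1-r]$ alone contributes a positive constant to this integral. Hence $V_{xx}\ge c$ on $(x_1,x]$, and two integrations prove the claim.

Since $V$ is $\frac12$-Hölder in $t$, it follows that $V\ge-C\beta^{1/8}$ everywhere.

*Step 5 (comparison).* Apply Lemma 2.6(a) to $V+C\beta^{1/8}$ and to $V-\beta$ on $[0,\sqrt\omega]\times[-\frac32,\frac32]$. The initial values of $V$ and $w$ agree. For $|x|\le\frac54$ the lateral values contribute $O(e^{-c/\sqrt\omega})$. Thus $|w-V|\le C\beta^{1/8}$ there.

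Step 4 now gives $w>0$ for $t\le\varphi-\beta^{1/20}$. Lemma 2.6(b), with radius $C\beta^{1/16}$, gives $w=0$ for $\varphi+\beta^{1/20}\le t\le2\theta$. Later times are covered by flatness. ∎

### 4.2. Subdivision of a flat cube

**Lemma 4.2 (decay of the weight).** *Let $N=k+1$. There is $\theta_1>0$ such that the following hold whenever $w\in\mathcal S(\delta_0)$ and $Q_1$ is $\theta$-flat with $\theta\le\theta_1$.*

(a) *If $\varepsilon\ge2\theta^N$, then $\partial\Lambda\cap Q_1$ is covered by $C\varepsilon^{-1/k}$ $\varepsilon$-strips.*

(b) *The set $\partial\Lambda\cap Q_1$ is covered by $C\theta^{-18}$ cubes with doubles in $Q_2$. Each is slow or flat, and the flat ones have total weight at most $\frac12\theta^p$.*

*Proof.* Part (a) follows from Lemmas 4.1 and 2.7. For (b) put $\kappa=\theta^2$.

Let $X\in\partial\Lambda\cap Q_1$ have $|\varphi'(x_0)|\ge\kappa$, say $\varphi'(x_0)>0$. By Lemma 4.1, $w$ vanishes on $Q_{\kappa^2}(X)\cap\{x\le x_0-6\kappa^3\}$. After rescaling by $\kappa^2$, the function $|w_t|$ is bounded by $M$, satisfies $H|w_t|\le1$, and vanishes for $x\le-6\kappa$. A barrier as in Step 1 of Lemma 3.3 gives $|w_t|\le C\kappa$ on $Q_{2\kappa}$. So $Q_{\kappa^3}(X)$ is slow, and $C\kappa^{-9}$ such cubes cover all these points.

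The set $\{|\varphi'|<\kappa\}\cap[-1,1]$ lies in $C\kappa^{-1/k}$ intervals on which $|\varphi'|\le3\kappa$. Cover each of them by $C\log(1/\kappa)$ intervals $(x_0-r,x_0+r)$, centred in it, with $\sqrt\kappa\le r\le\frac1{20}$. We can arrange that either $r=\sqrt\kappa$, or $|\varphi'|\le3\kappa$ on the doubled interval.

The cubes $Q_r(\varphi(x_0),x_0)$ cover the rest of the free boundary, and each is flat with thickness $5\kappa$. Their total weight is at most $C\theta^{2p-2/k}\log(1/\theta)\le\frac12\theta^p$. ∎

## 5. Covering of the free boundary

### 5.1. Reduction to slow and flat cubes

We use the following classification.

**Theorem 5.1 (Blanchet, Dolbeault and Monneau [9]).** *Let $w$ solve (2.2) with $\psi\equiv1$, and let $X\in\partial\Lambda$. Either a sequence of rescalings $w_{X,r}$, $r\to0$, converges to $\frac12((\pm x)^+)^2$, or there is $a\in[0,1]$ such that*

$$
w_{X,r}\to-at+\tfrac12(1-a)x^2\qquad\text{as }r\to0 .
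$$

*The convergence is locally uniform on $\{t\le0\}$.*

Limits have at most quadratic growth, so comparison determines them for $t>0$. They are independent of time in the first case and for $a=0$. For $a=1$ the limit is $(-t)^+$.

**Lemma 5.2 (criterion for slowness).** *There is $\delta'>0$ such that $Q_{1/2}$ is slow whenever $w\in\mathcal S(\delta')$ is uniformly within $\delta'$ of one of $0$, $\frac12((\pm x)^+)^2$, $\frac12x^2$.*

*Proof.* Since $w_t=0$ a.e. on $\Lambda$, every test function $\phi$ satisfies

$$
\int w_t^2\phi=\int\bigl(\tfrac12w_x^2\phi_t-w_xw_t\phi_x-\psi w_t\phi\bigr).
$$

As $\delta'\to0$, the derivative $w_x$ converges locally uniformly to a function of $x$, and $w_t$ converges weakly to zero. So $w_t\to0$ in $L^2_{\rm loc}$. Lemma 2.6(c) and the local maximum principle finish the proof. ∎

**Lemma 5.3 (general cubes).** *There are $\delta_1\le\delta_0$ and $L'$ such that, for every $w\in\mathcal S(\delta_1)$, the set $\partial\Lambda\cap Q_1$ is covered by at most $L'$ cubes with doubles in $Q_2$. Each is slow or flat, and the flat ones have total weight at most $\frac12\theta_1^p$.*

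*Proof.* Otherwise there are $w_j\in\mathcal S(1/j)$ that admit no such cover by $j$ cubes. Each has a zero in $Q_1$, so a subsequence converges uniformly to a solution $w$ with $\psi\equiv1$. We cover $\Lambda\cap\overline{Q_1}$ for this limit.

*Interior points of $\Lambda$ and points with a time-independent blow-up.* By Lemma 5.2, each lies in a cube that is slow for all $w_j$ with $j$ large.

*Points with $0<a<1$.* Such a point $X$ is the only zero of $w$ in $Q_r(X)\cap\{t\le t_0\}$ for some $r>0$. For fixed $r$, points with this property are uniformly separated. So there are countably many, and they can be covered by $5$-flat cubes of arbitrarily small total weight.

*Points with $a=1$.* These lie in no slow cube of $w$. Let $F_i$ be the set of such points $X$ for which every cube of radius at most $1/i$ containing $X$ is $\theta_1$-flat. By Lemma 2.6(b), every point with $a=1$ belongs to some $F_i$.

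Cover $F_i$ by finitely many $\theta_1$-flat cubes of radius at most $1/i$. Apply Lemma 4.2(b) to each and discard the new cubes that miss $F_i$. The remaining cubes can be relabelled with $\theta\le\theta_1$ without increasing their weights, so the procedure can be repeated. Each round halves the total weight. Thus every $F_i$ has a cover of arbitrarily small weight.

Together these give an open cover whose flat cubes have total weight at most $\frac12\theta_1^p$. For large $j$, a finite subcover contains the zeros of $w_j$ in $\overline{Q_1}$, and its cubes keep their labels for $w_j$. This is a contradiction. ∎

**Proposition 5.4 (interior covering).** *For $w\in\mathcal S(\delta_1)$, the set $\partial\Lambda\cap Q_1$ is covered by $C\varepsilon^{-5p}$ $\varepsilon$-strips, where $C=C(p,M)$.*

*Proof.* Build a tree whose root is the $5$-flat cube $Q_1$. A cube is terminal if it is slow, has thickness at most $\varepsilon$, or satisfies the hypotheses of Lemma 4.2(a). A terminal cube needs at most $C\varepsilon^{-3p}$ strips.

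Subdivide any other cube by Lemma 5.3 if $\theta>\theta_1$, and by Lemma 4.2(b) if $\theta\le\theta_1$. In both cases the weight is halved. Hence at most $C\varepsilon^{-p}$ cubes are subdivided. Each has at most $\max\{L',C\varepsilon^{-18/N}\}\le C\varepsilon^{-p}$ children. ∎

### 5.2. The initial layer

*Proof of Theorem 2.5.* Extend the data smoothly beyond $T$. By Lemma 2.6(d), $\Lambda$ keeps a fixed distance from the lateral boundary. Take $M$ large. Every sufficiently small cube centred on $\Lambda$, with double in $\{t>0\}$, then yields a member of $\mathcal S(\delta_1)$ after rescaling and division by $\psi(X)$.

The layer $\{t\le\varepsilon\}$ lies in one strip. For fixed small $r_1$, finitely many of the cubes above cover $\Lambda\cap\{t\ge r_1^2\}$. For any $x_1$, the part of $\Lambda$ in

$$
\{t\ge\varepsilon,\ |x-x_1|\le C\sqrt t\,\} \tag{5.1}
$$

is covered by $C\log(1/\varepsilon)$ of them. Use this at each breakpoint of $u_0$. The rest of $\Lambda$ lies in $C\log(1/\varepsilon)$ cubes $Q_r(0,x_0)$ with $r\le r_1$, whose doubles contain no breakpoint.

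Rescale and normalize such a cube, and put $w_0=w(0,\cdot)$. Then $\psi-1$ and $w_0'''$ are $O(r)$, together with any fixed number of derivatives. So one of two cases holds on $[-2,2]$.

*Case $w_0''\ge\frac14$.* Then $w_0\ge\frac18(x-x_1)^2$, where $x_1$ minimizes $w_0$. Since $|w_t|\le M$, the contact set lies in a region (5.1).

*Case $w_0''\le\frac12$.* Define $w_{j+1}=w_j''-\partial_t^j\psi(0,\cdot)$, and extend $w$ to $t<0$ by $\sum_{j\le K+1}w_jt^j/j!$. We have $w_1\le-\frac13$ and $w_j=O(r)$ for $j\ge2$, so the extension is positive. The function $-Hw$ continues $\psi$ to $t<0$ in $C^K$, and the extended solution belongs to $\mathcal S(\delta_1)$.

Proposition 5.4 now gives $C\varepsilon^{-5p}\log^2(1/\varepsilon)$ strips in total. Since $p$ is arbitrary, the theorem follows. ∎

## 6. Neural realization and the certificate rate

A *circuit of size $n$* is a sequence of $n$ operations. Each is an affine combination of earlier values or the map $y\mapsto(y^+)^2$. Products have circuits of fixed size. So does the nondecreasing $C^2$ step

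$$
S(y)=\frac16\sum_{i=0}^3(-1)^i\binom3i\bigl((3y-i)^+\bigr)^3,
$$

which equals $0$ for $y\le0$ and $1$ for $y\ge1$. Minima and truncations are locally uniform limits of circuits of fixed size.

Difference quotients of tanh approximate $y$ and $y^2$ in $C^1_{\rm loc}$, and $\frac12y^2(1+\tanh Ry)\to(y^+)^2$ in $C^1_{\rm loc}$ as $R\to\infty$. Hence every circuit of size $n$ is a $C^1(\overline Q)$ limit of tanh networks of depth and width at most $Cn$.

### 6.1. Uniform approximation of the state

**Lemma 6.1.** *For every $p>0$, the solution $u$ is uniformly within $\varepsilon$ of a circuit of size $C\varepsilon^{-p}$.*

*Proof.* Let $\Theta$ be the $2$-periodic heat kernel, extended by zero to negative times. With $F=f+u_0''+\psi\mathbf 1_\Lambda$,

$$
u(t,x)=u_0(x)+\int_Q\bigl[\Theta(t-s,x-y)-\Theta(t-s,x+y)\bigr]F(s,y)\,ds\,dy .
$$

The piecewise smooth term $u_0$ is approximated by a continuous piecewise polynomial, which is a sum of polynomials in truncations of $x$. We treat the integral.

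*Step 1 (cells).* Take the boundary graphs of the strips of Theorem 2.5 with half-width $\varepsilon^4$. Add a grid of mesh $\varepsilon^p$ and the lines through the breakpoints of $u_0$. Cut $Q$ at every time at which two of these curves meet, or at which one of them turns or meets $\partial Q$. By Bézout's theorem this gives $C\varepsilon^{-3p}$ connected cells bounded by monotone arcs.

A cell outside the strips is contained in $\Lambda$ or disjoint from it. So $F$ is within $C\varepsilon$ in $L^2$ of a function that is a polynomial of fixed degree on each cell. The indicator of a cell is a signed sum of boundedly many indicators of rectangles and of sets that, up to reflections and an exchange of coordinates, have the form

$$
D=\{a<s<b,\ q(a)<y<q(s)\},
$$

with $q$ a polynomial increasing on $[a,b]$.

*Step 2 (the kernel).* The kernel $\Theta$ obeys scale-invariant derivative bounds away from its poles. Its $L^2$ norm on a cube of radius $r$ about a pole is $O(\sqrt r)$. By dyadic refinement it is therefore within $\varepsilon$ in $L^2$ of a piecewise polynomial of fixed degree on $C\varepsilon^{-p}$ rectangles.

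By Cauchy–Schwarz, the two replacements change the integral by $O(\varepsilon)$ uniformly in $(t,x)$. The result is a sum of $C\varepsilon^{-4p}$ terms. Each is a polynomial in $(t,x)$, with coefficients $O(\varepsilon^{-C})$, times a moment

$$
\int_{D\cap\{s<t',\,y<x'\}}s^iy^j\,ds\,dy,
$$

or the corresponding moment of a rectangle. Here $t'$ and $x'$ are affine in $(t,x)$.

*Step 3 (the moments).* Truncate $t'$ to $[a,b]$ and $x'$ to $[q(a),q(b)]$. The moment is then a polynomial of fixed degree in $t'$, $x'$ and $\min\{t',q^{-1}(x')\}$. It is Lipschitz in the last argument with a bounded constant.

To compute $q^{-1}(x')$ within $2\kappa$, start from $s_0=a$. Add $2^{-i-1}(b-a)\,\chi(R(x'-q(s_i)))$ to $s_i$ and truncate to $[a,b]$ to obtain $s_{i+1}$. Here $\chi$ is truncation to $[-1,1]$. For large $R$ the step has full length whenever $|s_i-q^{-1}(x')|>\kappa$. By induction,

$$
|s_i-q^{-1}(x')|\le2^{-i}(b-a)+\kappa .
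$$

Taking $\kappa=\varepsilon^C$, each term needs $O(\log(1/\varepsilon))$ operations. Since $p$ is arbitrary, the lemma follows. ∎

### 6.2. Approximation of the derivatives

**Lemma 6.2.** *Let $h$ be a small power of two. For every $p>0$ there is a circuit $V$ of size $Ch^{-p}$, of class $C^2$ near $\overline Q$, such that on $Q$*

$$
|V-u|\le Ch^2,\qquad |V_x-u_x|\le Ch,\qquad |V_t|+|V_{xx}|\le C .
$$

*Outside a set of measure $Ch^{1/4}$, also $|V_t-u_t|+|V_{xx}-u_{xx}|\le Ch^{1/2}$.*

*Proof.* Repeated squaring of $1+2\pi\mathrm ix/(2^jh)$ approximates $\cos(2\pi x/h)$ in $C^2$, within $\frac1{100}$, by a circuit $c(x)$ of size $O(\log(1/h))$. Put $\chi_0=S(c+\frac12)$ and $\chi_1=1-\chi_0$. Their $j$-th derivatives are $O(h^{-j})$ for $j\le2$. The support of each stays at distance at least $h/10$ from a grid of mesh $h$.

Extract the binary digits of $x$ relative to that grid, using steep copies of $S$. This gives circuits $\pi_0,\pi_1$ of logarithmic size such that, near $\operatorname{supp}\chi_i$, the function $\pi_i$ is locally constant and $|\pi_i(x)-x|\le h$. Do the same in time, with mesh $h^2$.

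By Lemma 6.1, choose a circuit $\tilde u$ with $|\tilde u-u|\le h^3$. Let $P_{ij}$ be the polynomial in the span of $1,t,x,x^2$ that interpolates $\tilde u$ at

$$
(t',x'),\quad(t',x'+h),\quad(t',x'+2h),\quad(t'+h^2,x').
$$

Here $(t',x')$ is $(\pi_i(t),\pi_j(x))$, moved by $O(h^2)$ in time and $O(h)$ in space by an affine contraction that keeps the nodes in $\overline Q$. Set

$$
V=\sum_{i,j\in\{0,1\}}\chi_i(t)\chi_j(x)P_{ij}(t,x).
$$

The coefficients of $P_{ij}$ are locally constant near the support of its weight. So $V$ is $C^2$, and no derivative of $\tilde u$ enters its derivatives. The construction reproduces $1,t,x,x^2$, and Lemma 2.6(d) gives the first three bounds.

At distance at least $\sqrt h$ from $\partial\Lambda\cup\partial Q$, the solution is smooth on a cube of radius $c\sqrt h$. Interior estimates and Taylor's formula give the last bound there. Apply Theorem 2.5 with $\varepsilon=\sqrt h$ and exponent $\frac12$. The $\sqrt h$-neighbourhood of each strip has measure $O(\sqrt h)$ in $Q$, so the remaining set has measure at most $Ch^{1/4}$. ∎

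*Proof of Theorem 2.3.* We construct the three components as circuits of size $Ch^{-p}$.

*State.* Put

$$
v=\bigl(1-(1-B)^{1/h}\bigr)V+\sqrt h\,B=B\Bigl(\sqrt h+V\prod_{2^i<1/h}\bigl(1+(1-B)^{2^i}\bigr)\Bigr).
$$

Since $|V|\le C(B+h^2)$, the term $(1-B)^{1/h}V$ is $O(h)$ uniformly and $O(\sqrt h)$ in $H^1(Q)$. Lemma 6.2 gives $\|v-u\|_\infty+\|v-u\|_{H^1(Q)}\le Ch^{1/8}$. Moreover $w+B\ge c>0$ on $\overline Q$, so

$$
v-g\ge w+\sqrt h\,B-Ch>0
$$

for small $h$. Thus $\widehat v=v$.

*Flux.* Let $\tau$ be a spatial difference quotient of $-V$ with sufficiently small step. Then $\|\tau-\sigma\|+\|\tau_x-\sigma_x\|\le Ch^{1/8}$.

*Multiplier.* Difference quotients and polynomial approximation give circuits $A_1,A_2$ that are uniformly within $h$ of $HV-f$ and $\sqrt\psi$. Put

$$
\mu=\bigl(A_2\,S(3A_1/\min\psi-1)\bigr)^2 .
$$

Outside the exceptional set of Lemma 6.2 we have $A_1=\psi\mathbf 1_\Lambda+O(\sqrt h)$, so the step equals $\mathbf 1_\Lambda$ there. Since $\mu$ is bounded, $\|\mu-\lambda\|\le Ch^{1/8}$.

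*Certificate.* The exact triple has zero residuals and satisfies $\lambda(u-g)=0$. Hence the three residual norms in $\eta$ are $O(h^{1/8})$, and

$$
\int_Q\mu(v-g)=\int_Q(\mu-\lambda)(u-g)+\int_Q\mu(v-u)\le Ch^{1/8}.
$$

So $\eta\le Ch^{1/16}$. Replace the three circuits by tanh networks that are sufficiently close in $C^1(\overline Q)$. This preserves strict feasibility and all the bounds, and gives a triple in $\mathcal N_n$ with $n\le Ch^{-p}$. Take $p=1/(16s)$. Bounded values of $n$ are absorbed in the constant. ∎

## 7. Conclusions

In one space dimension, the free boundary generated by smooth nondegenerate data can be located to accuracy $\varepsilon$ with fewer parameters than any power of $1/\varepsilon$. Deep tanh networks inherit this efficiency. The state, the flux, the discontinuous multiplier and the guaranteed bound of [1] all converge faster than every power of the network size, through every singularity and up to the initial time.

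**Limitations.** The results are proved for the heat operator in one space dimension, with $\psi>0$ and no contact on the lateral boundary. Lemma 5.3 uses compactness, so the constants are not explicit. No bound on the weights is claimed. The theorems do not show that training finds these networks, and they do not bound the cost of evaluating the certificate.

**Outlook.** For analytic data it is natural to ask whether a power of $\log(1/\varepsilon)$ strips suffices. In higher dimensions the singular set can have positive dimension, and Step 3 of Lemma 3.3, which uses planar topology, needs a replacement.
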